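\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{array}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{The Loss Bound for Time-Driven Federated Learning: A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In time-driven synchronous federated learning (T-SFL), a server averages models that have been trained for different numbers of local iterations. The main theorem of Shao \emph{et al.} (arXiv:2405.06993) bounds the gradient of a non-convex loss at the final T-SFL model. That theorem cannot be proved at its stated strength, because it is false. We give a short proof of a corrected version under the same assumptions on the losses and gradients. The only change to the bound is that one term is multiplied by $\kappa=\max\{1,(H-1)/(\eta LH)^2\}$, where $\eta$ is the learning rate, $L$ is the smoothness constant, and $H$ is the largest number of local iterations. The proof treats a whole communication interval as one perturbed gradient step, and needs neither an auxiliary sequence nor an estimate of client drift. It gives the original bound whenever $\eta L\geq\sqrt{H-1}/H$. Further, explicit one-dimensional examples show that this threshold and the factor $\kappa$ are optimal up to absolute constants. Below the threshold, we recover the original bound for losses with Lipschitz gradients if the clients have equal iteration counts or identical losses.
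\end{abstract}
}
\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}
\IEEEPARstart{E}{dge} devices differ widely in speed and in the amount of data they hold. In federated learning (FL), such devices train a shared model by running stochastic gradient descent (SGD) locally and sending the results to a server for averaging \cite{McMahan}. A common iteration count makes fast devices wait for slow ones. A common deadline removes the wait, but the server must then average models with unequal amounts of training.

Several analyses address this situation. For example, Yu \emph{et al.} \cite{Yu} prove non-convex convergence rates for equal iteration counts, and for unequal counts with identically distributed data. Like Stich \cite{Stich}, they follow an auxiliary average of the local models and bound the drift of each client from it. Ref.~\cite{Wang} shows that unequal counts steer the iterates toward a reweighted objective, an effect called objective inconsistency. Ref.~\cite{Ruan} bounds the distance to the optimum for strongly convex losses with incomplete local updates. More recently, the authors of \cite{HEW} choose the weights of a corrected local method for convex losses by minimizing a one-round bound on the objective.

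Shao \emph{et al.} \cite{Shao} study the deadline scheme under the name time-driven synchronous FL (T-SFL). Their Theorem~1, from which they derive their aggregation weights, bounds the gradient at the final model for non-convex losses. Its proof follows the distance recursion of \cite{Ruan}. However, that recursion relies on convexity, and the resulting statement fails in general. We know of no other proof or earlier correction of this theorem.

We therefore track the loss value in place of the distance, as is standard for non-convex SGD \cite{Ghadimi}. The first local iterations of all clients average to an unbiased SGD step on the global loss, and we collect all later iterations into a single perturbation. Splitting an update into gradient, noise, and bias is the approach of Ajalloeian and Stich \cite{Ajalloeian}, whose descent lemma is the closest precedent for our proof. Their bias is a function of the current model, whereas our perturbation is correlated with the noise, so we prove the required estimate directly. Our contributions are the following.

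\begin{itemize}
\item We prove the T-SFL bound with one term multiplied by an explicit factor $\kappa$. The proof uses only the smoothness inequality and the Cauchy--Schwarz inequality. When $\kappa=1$, the result is at least as strong as the original bound.
\item We adapt the argument of \cite{Yu} to obtain the original constants at every admissible learning rate, provided that the gradients are Lipschitz and that the counts or the losses agree across clients.
\item We disprove the unrestricted statement. The examples show that $\kappa$ has the right order, and that enlarging the data distribution term cannot replace it.
\end{itemize}

Section~\ref{sec_pre} recalls T-SFL and the claimed bound. Section~\ref{sec_bound} states the corrected bounds, Section~\ref{sec_ex} gives the counterexamples, and Section~\ref{sec_con} concludes. The appendices contain complete proofs, which use no result from the cited papers. Table~\ref{tab} collects the notation.

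\begin{table}[ht]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{l||l}
\hline
Symbol & Meaning\\
\hline\hline
$N$, $T$ & Numbers of clients and communication intervals\\
\hline
$\tau_i^t$, $\rho_i^t$ & Iteration count and weight of client $i$ in interval $t$\\
\hline
$H$ & Largest iteration count, $\max_{i,t}\tau_i^t$\\
\hline
$\eta$, $\theta$ & Learning rate and weight limit parameter\\
\hline
$F$, $F_i$ & Global and local losses\\
\hline
$\bw^*$, $\bw_i^*$ & Global minimizers of $F$ and $F_i$\\
\hline
$\Gamma_i$ & Non-IID degree, $\Vert\bw^*-\bw_i^*\Vert^2$\\
\hline
$\sum_{i,t}$ & Sum over $1\leq i\leq N$ and $0\leq t<T$\\
\hline
\end{tabular}
\end{table}

\section{Preliminary}\label{sec_pre}
\subsection{Time-Driven Synchronous FL}
In interval $t$, client $i$ starts from $\bw_{i,0}^t=\bw^t$ and performs $\tau_i^t\geq1$ iterations $\bw_{i,h+1}^t=\bw_{i,h}^t-\eta\bg_{i,h}^t$. The server averages the results, so that
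\begin{equation}\label{eq_update}
\bw^{t+1}=\bw^t-\eta\sum_{i=1}^N\rho_i^t\sum_{h=0}^{\tau_i^t-1}\bg_{i,h}^t .
\end{equation}
The initial model, the counts, and the weights are fixed, and $T\geq1$. Idle clients, with $\tau_i^t=0$, are discussed in Sections~\ref{sec_small} and~\ref{sec_one}. We use the following setting from \cite{Shao}.

\begin{definition}\label{def}System parameters
\begin{enumerate}
\item[1)] For every $t$, the weights are nonnegative and satisfy $\sum_i\rho_i^t=1$ and $F=\sum_i\rho_i^tF_i$.
\item[2)] Given all earlier iterations, the stochastic gradients $\bg_{i,h}^t$ of different clients are uncorrelated and have means $\bar{\bg}_{i,h}^t=\nabla F_i(\bw_{i,h}^t)$. (The absence of correlation is used in \cite[Appendix~A]{Shao}.)
\item[3)] The weight limit satisfies $\rho_i^t\leq\theta/N$ and $\eta L(1+\theta)\geq1$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{ass}For every client $i$,
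\begin{enumerate}
\item[1)] $\E\Vert\bg_{i,h}^t\Vert^2\leq G^2$ and $\E\Vert\bg_{i,h}^t-\bar{\bg}_{i,h}^t\Vert^2\leq\sigma_i^2$.
\item[2)] $F_i(\bv)\leq F_i(\bw)+\langle\nabla F_i(\bw),\bv-\bw\rangle+\frac L2\Vert\bv-\bw\Vert^2$ for all $\bv$ and $\bw$.
\end{enumerate}
\end{assumption}

Ref.~\cite{Shao} lists two more conditions. One is $\Vert\nabla F_i(\bw)\Vert^2\leq2L[F_i(\bw)-F_i(\bw_i^*)]$, which follows from 2) with $\bv=\bw-\nabla F_i(\bw)/L$. The other is that $F_i$ is non-convex. Our upper bounds hold with or without convexity, and every loss in our counterexamples is non-convex.

\subsection{The Claimed Bound}
Theorem~1 of \cite{Shao} asserts that
\begin{equation}\label{eq_claim}
\frac1{L^2}\E\Vert\nabla F(\bw^T)\Vert^2\leq\frac{\Vert\bw^0-\bw^*\Vert^2+X+Y+Z}{W},
\end{equation}
where, with $c=2\eta L[\eta L(1+\theta)-1]\geq0$,
\begin{align}
X&=\eta^3L(H-1)G^2\sum\nolimits_{i,t}\rho_i^t(\tau_i^t)^2,\notag\\
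Y&=\eta^2N\sum\nolimits_{i,t}\sigma_i^2(\rho_i^t)^2\tau_i^t,\notag\\
Z&=(c+\eta^2)\sum\nolimits_{i,t}\rho_i^t\tau_i^t\Gamma_i,\notag\\
W&=1-c\sum\nolimits_{i,t}\rho_i^t\tau_i^t .
\end{align}
We have written out the expectation over mini-batches, which \cite{Shao} takes in its proof. The condition $W>0$ is also implicit there: the proof divides by $W$, and for $W<0$ the claim fails whenever the numerator is positive.

\section{Corrected Bound for T-SFL}\label{sec_bound}
In this section, we first state the general bound and identify when it implies (\ref{eq_claim}). We then refine it for small learning rates.

\subsection{Performance Analysis}
\begin{theorem}\label{thm_main}
Under Definition~\ref{def} and Assumption~\ref{ass}, if $W>0$, then
\begin{align}\label{eq_main}
\frac1{L^2}\E\Vert\nabla F(\bw^T)\Vert^2
&\leq\Vert\bw^0-\bw^*\Vert^2+\kappa X+Y\notag\\
&\leq\frac{\Vert\bw^0-\bw^*\Vert^2+\kappa X+Y+Z}{W},
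\end{align}
where
\begin{equation}
\kappa=\max\Big\{1,\ \frac{H-1}{(\eta LH)^2}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_main}.
\end{IEEEproof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm_main}, the original bound (\ref{eq_claim}) holds whenever $\eta L\geq\sqrt{H-1}/H$. This is automatic if $(1+\theta)^2(H-1)\leq H^2$, and in particular if $\theta=1$ or $H=1$.
\end{corollary}
\begin{IEEEproof}
The first condition says that $\kappa=1$. The rest follows from $\eta L\geq1/(1+\theta)$ and $4(H-1)\leq H^2$.
\end{IEEEproof}

The first line of (\ref{eq_main}) shows that $Z$ and $W$ are not needed. Since $\kappa$ does not involve the weights, the correction amounts to replacing the constant $G^2$ by $\kappa G^2$. Note also that the right side of (\ref{eq_claim}) is at least $\Vert\bw^0-\bw^*\Vert^2$. Both (\ref{eq_claim}) and (\ref{eq_main}) thus limit the growth of the gradient and give no convergence rate. This is why the proof of \textbf{Theorem~\ref{thm_main}} can omit the auxiliary sequence and the drift estimate of \cite{Yu,Ruan,Shao}. It never compares the gradients of a loss at two different points.

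\subsection{Small Learning Rates}\label{sec_small}
The factor $\kappa$ accounts for the worst combination of unequal counts and unequal losses. With Lipschitz gradients, this effect can be isolated in a separate term. The next result is a supplement that Theorem~\ref{thm_main} does not use. Its proof adapts the auxiliary sequence argument of \cite[Theorems~1 and~3]{Yu}.

\begin{theorem}\label{thm_small}
Under Definition~\ref{def} and Assumption~\ref{ass}, let every $\nabla F_i$ be $L$-Lipschitz and let $\eta L<1$. Zero counts are allowed. Then
\begin{equation}
\frac1{L^2}\E\Vert\nabla F(\bw^T)\Vert^2\leq\Vert\bw^0-\bw^*\Vert^2+X+Y+\tilde Z,
\end{equation}
where
\begin{equation}
\tilde Z=\frac{\eta}{L(1-\eta L)}\sum\nolimits_{i,t}\rho_i^t(\tau_i^t-\tau_{\min}^t)\zeta_i^2,
\end{equation}
$\tau_{\min}^t=\min_i\tau_i^t$, $\zeta_i=\sup_{\bw}\Vert\nabla F_i(\bw)-\nabla F(\bw)\Vert$, and $0\cdot\infty=0$.
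\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_small}.
\end{IEEEproof}

\begin{corollary}
In the setting of Theorem~\ref{thm_main}, let every $\nabla F_i$ be $L$-Lipschitz. Then (\ref{eq_claim}) holds if the counts are equal within each interval, or if all $F_i$ coincide (IID data).
\end{corollary}
\begin{IEEEproof}
In both cases $\tilde Z=0$. Moreover, $\eta L<1$, $W\leq1$, and $Z\geq0$ by the first paragraph of Appendix~\ref{app_main}.
\end{IEEEproof}

\section{Necessity of the Correction}\label{sec_ex}
In this section, we first refute (\ref{eq_claim}) by a direct calculation. We then show how large the failure can be.

\subsection{Example Setting}
All examples are one-dimensional and use exact gradients, so $Y=0$. They satisfy $\eta L(1+\theta)=1$, so $c=0$ and $W=1$. They would therefore remain valid if the last inequality in Definition~\ref{def} were reversed.

Let $f$ be the even function with $f(0)=0$ and
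\begin{equation}
f'(x)=\min\{x,\max\{4-x,0\}\},\qquad x\geq0 .
\end{equation}
Then $f(x)=x^2/2$ on $[-2,2]$, and $f\geq2$ elsewhere. Its derivative is $1$-Lipschitz and satisfies $|f'|\leq2$. Being bounded and nonconstant, $f$ is non-convex.

Give total weight $1/2$ to each of the losses $Lf(w+1)$ and $Lf(w-1)$. This is a bounded variant of the quadratic example in \cite[Section~3]{Wang}. We have $F(w)=L(1+w^2)/2$ on $[-1,1]$, and $F\geq L$ elsewhere. Hence
\begin{equation}\label{eq_data}
w^*=0,\qquad\Gamma_i=1,\qquad G=2L,
\end{equation}
and $|F'(w)|^2/L^2=w^2$ on $[-1,1]$.

\subsection{Failure in One Interval}\label{sec_one}
Take two clients with these losses and with counts $1$ and $2$, respectively. Let $L=10$, $\eta=10^{-3}$, $\theta=99$, $T=1$, and $w^0=0$. The clients return $-0.01$ and $0.0199$, so $w^1=0.00495$. The left side of (\ref{eq_claim}) exceeds $2.4\times10^{-5}$, whereas the right side is
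\[
X+Z=10^{-5}+1.5\times10^{-6}=1.15\times10^{-5}.
\]

If idle clients may keep a positive weight, no factor in front of $X$ suffices. With counts $0$ and $1$, the left side is $2.5\times10^{-5}$, while $X=0$ and $Z=5\times10^{-7}$. This is why Theorem~\ref{thm_main} takes $\tau_i^t\geq1$.

\subsection{Failure over Many Intervals}
\begin{theorem}\label{thm_lower}
There are instances with non-convex losses, $L$-Lipschitz gradients, $Y=0$, and $W=1$ that satisfy Definition~\ref{def} and Assumption~\ref{ass} and have the following properties.
\begin{enumerate}
\item[1)] For any prescribed $H\geq2$ and $\eta L\in(0,1/3]$, there is an instance with $w^0=w^*$ and
\begin{equation}\label{eq_lower}
\frac{|F'(w^T)|^2}{L^2}>\frac{X}{500(\eta L)^2(H-1)}+Z .
\end{equation}
\item[2)] There is an instance with all $\Gamma_i=0$ in which the left side of (\ref{eq_claim}) exceeds $15$ and the right side is below $11$.
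\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_lower}.
\end{IEEEproof}

For $H\geq2$, \textbf{Corollary~\ref{cor}} and \textbf{Theorem~\ref{thm_lower}} determine the range of validity of (\ref{eq_claim}) up to a constant. The bound always holds if $(\eta L)^2(H-1)\geq1$, and it can fail if $(\eta L)^2(H-1)\leq1/500$. Moreover, $\kappa>1$ implies $\kappa\leq1/[(\eta L)^2(H-1)]$. So for $\kappa>1$ and $\eta L\leq1/3$, the factor $\kappa$ in (\ref{eq_main}) cannot be replaced by $\kappa/500$. Part 2) shows that no change to the coefficient of $\Gamma_i$ repairs (\ref{eq_claim}).

These failures do not depend on a loose choice of $\theta$. Splitting a client into identical copies that share its weight changes neither side of (\ref{eq_claim}) in our examples. When $2\theta$ is an integer, we can keep one client of weight $1/2$ and split the others until $N=2\theta$. Then $\max_i\rho_i^t=\theta/N$.

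The examples correspond to two invalid steps in \cite[Appendix~A]{Shao}. First, the coefficient of $\Gamma_i$ is $1$ in the estimate of $V_2$ there, but becomes $\eta^2$ in the next display. Second, that estimate uses $\langle\bw-\bw_i^*,\nabla F_i(\bw)\rangle\geq0$, which fails for the fast client in part 2).

\section{Conclusion}\label{sec_con}
In this paper, we have proved a corrected T-SFL bound by treating each communication interval as one perturbed SGD step. We have shown that the original statement is false, that it holds for $\eta L\geq\sqrt{H-1}/H$, and that our correction has the optimal order below this threshold.

Two questions remain. First, we have not determined the best constant in the threshold. Second, we have not examined the weight formulas or the separate convergence theorem of \cite{Shao}. Since the formulas are derived from (\ref{eq_claim}), they need to be revisited.

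\appendices
\section{Proof of Theorem~\ref{thm_main}}\label{app_main}
Put $a=\eta L$. Since $c\geq0$, we have $Z\geq0$ and $0<W\leq1$, which gives the second inequality in (\ref{eq_main}). The weights sum to one, so $\theta\geq1$. Hence $a<1$, because $a\geq1$ would give $c\geq2$ and $W<0$.

Let $\Phi=2L[F-F(\bw^*)]\geq0$. Averaging the smoothness inequalities and completing the square, we obtain
\begin{equation}\label{eq_smooth}
\Phi(\bv)-\Phi(\bw)\leq\Vert\nabla F(\bw)+L(\bv-\bw)\Vert^2-\Vert\nabla F(\bw)\Vert^2 .
\end{equation}
Applying this once with $\bv=\bw-\nabla F(\bw)/L$ and once at the base point $\bw^*$ gives
\begin{equation}\label{eq_sandwich}
\Vert\nabla F(\bw)\Vert^2\leq\Phi(\bw)\leq L^2\Vert\bw-\bw^*\Vert^2 .
\end{equation}
The iterates have finite second moments, so all expectations below are finite.

Fix $t$, and let $X_t$ and $Y_t$ be the contributions of interval $t$ to $X$ and $Y$. All clients start at $\bw^t$, so (\ref{eq_update}) reads $\bw^{t+1}=\bw^t-\eta(\bd+\bn+\br)$, where $\bd=\nabla F(\bw^t)$,
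\[
\bn=\sum_i\rho_i^t(\bg_{i,0}^t-\bar{\bg}_{i,0}^t),\qquad
\br=\sum_i\rho_i^t\sum_{h=1}^{\tau_i^t-1}\bg_{i,h}^t .
\]
The noise satisfies $\E\langle\bd,\bn\rangle=0$ and $\E\Vert\bn\Vert^2\leq\sum_i(\rho_i^t)^2\sigma_i^2$. By Cauchy--Schwarz and $1\leq\tau_i^t\leq H$,
\[
\E\Vert\br\Vert^2\leq G^2\sum_i\rho_i^t(\tau_i^t-1)^2\leq\frac{(H-1)^2G^2}{H^2}\sum_i\rho_i^t(\tau_i^t)^2 .
\]

Let $\beta=\min\{a,1/2\}$. Using the Cauchy--Schwarz inequality $\Vert\bu+\bv\Vert^2\leq\Vert\bu\Vert^2/(1-\beta)+\Vert\bv\Vert^2/\beta$, we have
\begin{align}\label{eq_step}
&\E\Vert(1-a)\bd-a\bn-a\br\Vert^2\notag\\
&\quad\leq\frac{(1-a)^2}{1-\beta}\E\Vert\bd\Vert^2+\frac{a^2}{1-\beta}\E\Vert\bn\Vert^2+\frac{a^2}{\beta}\E\Vert\br\Vert^2\notag\\
&\quad\leq\E\Vert\bd\Vert^2+L^2Y_t+\frac{H-1}{a\beta H^2}L^2X_t .
\end{align}
The last line uses $(1-a)^2\leq1-\beta$ and $1/(1-\beta)\leq2\leq N\tau_i^t$. (If $N=\tau_1^t=1$, then $\br=\boldsymbol0$, and expanding the square gives the last line directly.)

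The factor $(H-1)/(a\beta H^2)$ is at most $\kappa$. Indeed, it equals $(H-1)/(aH)^2$ if $a\leq1/2$, and is at most $4(H-1)/H^2\leq1$ otherwise. Thus (\ref{eq_smooth}) and (\ref{eq_step}) yield
\[
\E\Phi(\bw^{t+1})\leq\E\Phi(\bw^t)+L^2(\kappa X_t+Y_t).
\]
Summing over $t$ and applying (\ref{eq_sandwich}) at $\bw^T$ and $\bw^0$ proves (\ref{eq_main}).\hfill$\square$

\section{Proof of Theorem~\ref{thm_small}}\label{app_small}
Keep $a$ and $\Phi$ from Appendix~\ref{app_main}. Fix $t$ and omit it from the local quantities. Set $\bw_{i,h}=\bw_{i,\tau_i}$ for $h>\tau_i$, and let $\bx_h=\sum_i\rho_i\bw_{i,h}$. Then $\bx_0=\bw^t$ and $\bx_H=\bw^{t+1}$.

For $0\leq h<H$, let $I=\{i:\tau_i>h\}$, $p=\sum_{i\in I}\rho_i$, and $s=ap$. If $p=0$, then $\bx_{h+1}=\bx_h$, so assume $0<s<1$. With $\bd=\nabla F(\bx_h)$, we have $\bx_{h+1}=\bx_h-\eta(p\bd+\be+\bb+\bn)$, where
\begin{align*}
\be&=\sum\nolimits_{i\in I}\rho_i[\nabla F_i(\bw_{i,h})-\nabla F_i(\bx_h)],\\
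\bb&=\sum\nolimits_{i\in I}\rho_i[\nabla F_i(\bx_h)-\bd],\\
\bn&=\sum\nolimits_{i\in I}\rho_i(\bg_{i,h}-\bar{\bg}_{i,h}).
\end{align*}
Cauchy--Schwarz with the weights $(1-s)^2$, $s$, and $s(1-s)$, whose sum is one, gives
\[
\Vert(1-s)\bd-a\be-a\bb\Vert^2\leq\Vert\bd\Vert^2+\frac{a\Vert\be\Vert^2}{p}+\frac{a\Vert\bb\Vert^2}{p(1-a)} .
\]
The earlier iterations determine $\bd$, $\be$, and $\bb$, and $\bn$ has conditional mean zero. Therefore (\ref{eq_smooth}) implies
\begin{align}\label{eq_virtual}
\E[\Phi(\bx_{h+1})-\Phi(\bx_h)]\leq{}&\frac{a\,\E\Vert\be\Vert^2}{p}+\frac{a\,\E\Vert\bb\Vert^2}{p(1-a)}\notag\\
&+a^2\sum\nolimits_{i\in I}\rho_i^2\sigma_i^2 .
\end{align}

The gradients are Lipschitz, and a weighted mean minimizes the weighted sum of squared distances. Hence
\begin{align*}
\frac{\E\Vert\be\Vert^2}{p}&\leq L^2\sum_i\rho_i\E\Vert\bw_{i,h}-\bx_h\Vert^2\\
&\leq L^2\sum_i\rho_i\E\Vert\bw_{i,h}-\bw^t\Vert^2\leq a^2G^2\sum_i\rho_i\tau_i^2 ,
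\end{align*}
and $\be=\boldsymbol0$ for $h=0$. Also, $\Vert\bb\Vert^2/p\leq\sum_{i\in I}\rho_i\zeta_i^2$, and $\bb=\boldsymbol0$ for $h<\tau_{\min}$, when all clients are active. Summed over $h$ and $t$, the three terms of (\ref{eq_virtual}) are therefore at most $L^2X$, $L^2\tilde Z$, and $L^2Y$, respectively. The theorem now follows from (\ref{eq_sandwich}).\hfill$\square$

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}
\emph{Part 1).} Let $a\in(0,1/3]$ be the prescribed value of $\eta L$. Take $L=100$, $\eta=a/L$, $\theta=1/a-1$, $w^0=0$, and $T=\lceil1/a\rceil\leq4/(3a)$. Use three clients with $F_1(w)=Lf(w+1)$ and $F_2(w)=F_3(w)=Lf(w-1)$. In every interval, their counts are $1$, $2$, and $H$, and their weights are
\[
\frac12,\qquad\frac12-\frac1{2H^2},\qquad\frac1{2H^2}.
\]
The weight limit holds because $\theta/3\geq2/3$, and (\ref{eq_data}) applies. Since $\sum_i\rho_i\tau_i\leq\sum_i\rho_i\tau_i^2\leq3$, we have
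\[
X\leq16a^2(H-1),\qquad Z\leq4a/L^2<0.001 .
\]
So the right side of (\ref{eq_lower}) is below $0.033$.

On $[-1,1]$, a local iteration moves the model the fraction $a$ of the way to the client's minimizer. All iterates thus stay in $[-1,1]$, and client 3 ends at least as far to the right as client 2. With $q=(1-a)(1-a/2)$, it follows that
\begin{align*}
w^{t+1}&\geq\tfrac12[-1+(1-a)(1+w^t)]\\
&\quad+\tfrac12[1-(1-a)^2(1-w^t)]\\
&=qw^t+\tfrac12a(1-a).
\end{align*}
Now $1-q=a(3-a)/2$ and $q^T\leq e^{-3/2}<1/4$, so
\[
w^T\geq\frac{1-a}{3-a}(1-q^T)>\frac14\cdot\frac34 .
\]
The left side of (\ref{eq_lower}) is $(w^T)^2>9/256>0.035$.

\emph{Part 2).} Take $L=1$, $\eta=10^{-4}$, $\theta=9999$, $T=40000$, and $w^0=3$. Use two clients of weight $1/2$ with counts $90$ and $1$. Let $F_2(w)=25f(w/5)$. Let $F_1$ be even with $F_1(0)=0$, where $F_1'$ interpolates linearly between
\[
(0,0),\ (1,1),\ (2.1,-0.1),\ (10,-0.1),\ (10.1,0)
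\]
and vanishes beyond $10.1$. Both losses are bounded and nonconstant, hence non-convex. Their derivatives are $1$-Lipschitz and at most $G=10$ in absolute value. On $[0,\infty)$, the loss $F_1$ rises to $F_1(2)=1$ and then falls by $0.8$ in total. Thus $0$ is the unique global minimizer of $F_1$, $F_2$, and $F$, so $\Gamma_1=\Gamma_2=0$.

On $[3,10]$ we have $F_1'(w)=-0.1$ and $F_2'(w)=w$. From $w^t\in[3,9]$, the clients return $w^t+9\eta$ and $(1-\eta)w^t$. Therefore
\[
9-w^{t+1}=(1-\eta/2)(9-w^t).
\]
The global iterates stay in $[3,9]$, and $w^T\geq9-6e^{-2}>8$. The left side of (\ref{eq_claim}) is $(w^T-0.1)^2/4>15$. The right side is
\[
9+10^{-12}\cdot89\cdot100\cdot40000\cdot\tfrac{8101}{2}<11,
\]
as required.\hfill$\square$

\end{document}
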